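\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sH}{\mathscr{H}}

\begin{document}
\title{A Short Proof of Rozonoer's Third Hypothesis for a Compact Control Domain and a Differentiable Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} H. Wu proved that, for a free endpoint problem with $C^1$ dependence on the state, a compact control domain, a differentiable Hamiltonian and a complete Hamiltonian system, unique Pontryagin extremals from all initial data are optimal. We give a short proof, by one minimization over relaxed controls, in Wu's setting where every control has a trajectory up to the final time. A supplementary argument allows trajectories to escape to infinity. Neither argument needs completeness of the Hamiltonian system.

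\section{Introduction}

Fix $t_0<T$ and a nonempty control domain $U\subseteq\R^m$. Each initial datum $(x^0,\tau)\in\R^n\times[t_0,T)$ determines the following problem.

\vskip 2mm
\noindent{\bf OCP} {\it Minimize
\begin{equation}
J(u)=\int_\tau^T F(x,u,t)\,dt
\end{equation}
over the measurable controls $u:[\tau,T]\to U$, where
\begin{equation}\label{state}
\dot x=f(x,u,t),\qquad x(\tau)=x^0.
\end{equation}}

Controls that agree almost everywhere are identified. The control Hamiltonian and the Hamiltonian are
\[
\sH(x,p,u,t)=\langle p,f(x,u,t)\rangle-F(x,u,t),\qquad
H(x,p,t)=\sup_{u\in U}\sH(x,p,u,t).
\]
The subscripts $x$ and $p$ denote partial derivatives.

\begin{definition}
A control $u$ is extremal for $(x^0,\tau)$ if the system
\begin{equation}\label{ham}
\dot x=\sH_p(x,p,u,t),\quad \dot p=-\sH_x(x,p,u,t),\quad x(\tau)=x^0,\quad p(T)=0
\end{equation}
has a solution on $[\tau,T]$ along which the Pontryagin maximum condition $\sH(x(t),p(t),u(t),t)=H(x(t),p(t),t)$ holds for a.e.\ $t$.
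\end{definition}

The last of three hypotheses of Rozonoer \cite{R}, in the numbering of \cite{Wu}, is the following.

\vskip 2mm
\noindent{\bf Hypothesis 3.} {\it When each initial datum has exactly one extremal control, these controls are optimal.}
\vskip 2mm

Wu \cite[Theorem 4.1]{Wu} established it for compact $U$, under regularity conditions (H5)--(H6) on $f$ and $F$, when $H$ is differentiable in $(x,p)$ and the system $\dot x=H_p$, $\dot p=-H_x$, $p(T)=0$ is complete. Completeness asks for a unique solution on $[t_0,T]$ for each terminal state, together with a convergence property of these solutions. That proof shows that the system has no shocks. Optimality is then obtained from a quoted result \cite[Lemma 4.3]{Wu}, which identifies the cost along the characteristics with the value function. For this theory see Caroff and Frankowska \cite{CF1,CF2}.

The proof below minimizes $J$ over the compact convex set of relaxed controls. A minimizer is concentrated on the points where $\sH$ is maximal. Since $H$ is differentiable, every measurable selection of such points is extremal, so uniqueness forces the minimizer to be the extremal control. The value function, the field of characteristics and the shocks play no role, and the maximum principle is not quoted. Beyond basic ODE theory, we use only the compactness of the relaxed controls and the density of the ordinary ones.

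The ingredients have a history. Proving that a relaxed minimizer is ordinary by means of its maximum condition is an established method in existence theory; see, for example, \cite{RS,L}. Coron, Deng and Zhang \cite{CDZ} obtain existence for globally Lipschitz dynamics from a Palais--Smale condition. For finite $U$ they verify it through uniqueness of the maximizer of $\sH$. They also show that having finitely many extremals does not by itself give existence. Lemma \ref{noescape} below is a version of a result of Ingalls, Sontag and Wang \cite{ISW}, and Section 3 adapts Bobylev's deformation principle \cite{B}.

Section 2 contains the whole proof of Wu's theorem in the setting of \cite{Wu}, where every control has a trajectory on $[\tau,T]$. Section 3 is needed only if one drops that convention. Section 4 sums up.

\section{On Hypothesis 3}

\subsection{Some Preparations}

We use the following assumptions.
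\begin{description}
\item[(A1)] $U$ is compact, and $f,F,f_x,F_x$ are continuous on $\R^n\times U\times[t_0,T]$.
\item[(A2)] The derivatives $H_x$ and $H_p$ exist everywhere.
\item[(A3)] For every initial datum and every control, the solution of \eqref{state} exists on $[\tau,T]$.
\end{description}

\noindent{\bf Remark 2.1.}\quad All three belong to the setting of \cite[Theorem 4.1]{Wu}. The continuity in (A1) is part of (H5)--(H6). Assumption (A2) gives meaning to the Hamiltonian system. It enters Wu's proof through formula (4.16) there, and the restriction to smooth Hamiltonians is recorded in \cite[Section 5]{Wu}. Assumption (A3) is the standing convention behind \cite[(2.12)--(2.13)]{Wu}, where every measurable control is given a trajectory and a cost on $[\tau,T]$. No growth condition is imposed.

\vskip 3mm
Fix $(x^0,\tau)$ and put $I=[\tau,T]$. A \emph{relaxed control} is a measurable family $\mu=(\mu_t)_{t\in I}$ of probability measures on $U$, defined up to a null set of times. An ordinary control $u$ is identified with $(\delta_{u(t)})$. For a function $g$ on $U$ and a signed measure $\lambda$ we write $g(\lambda)=\int_U g\,d\lambda$. The set $\cR$ of relaxed controls carries the weakest topology in which the maps
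\[
\mu\longmapsto\int_I\varphi(\mu_t,t)\,dt,\qquad \varphi\in C(U\times I),
\]
are continuous. Integrals over subintervals are then continuous too, since the indicator of an interval is an $L^1$ limit of continuous functions. We quote one textbook fact \cite[Section IV.2]{Wa}:
\begin{quote}
\it For compact $U$, the convex set $\cR$ is compact and metrizable, and the ordinary controls are dense in it.
\end{quote}

Let $\cO$ be the set of $\mu\in\cR$ for which \eqref{state}, with $\mu_t$ in place of $u$, has a solution $x_\mu$ on all of $I$. For $\mu\in\cO$, let $p_\mu$ solve the corresponding linear equation for $p$ in \eqref{ham}, and put
\[
J(\mu)=\int_I F(x_\mu,\mu_t,t)\,dt,\qquad
J'(\mu)\nu=-\int_I\sH(x_\mu,p_\mu,\nu_t,t)\,dt.
\]
The second expression is linear in $\nu$. The following lemma is routine.

\begin{lemma}\label{ode}
Assume (A1).
\begin{description}
\item[(a)] Let $y$ solve $\dot y=f(y,\mu_t,t)$ on $[a,b]\subseteq I$, and let $s\in[a,b]$. For $(\nu,\xi)$ near $(\mu,y(s))$, the solution $z$ with control $\nu$ and $z(s)=\xi$ exists on $[a,b]$. It tends uniformly to $y$ as $(\nu,\xi)\to(\mu,y(s))$.
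\item[(b)] The set $\cO$ is open, $J$ is continuous on $\cO$, and $J'(\mu)\nu$ is continuous on $\cO\times\cR$.
\item[(c)] For $\mu\in\cO$ and $\nu\in\cR$, the right derivative of $\theta\mapsto J(\mu+\theta(\nu-\mu))$ at $0$ is $J'(\mu)(\nu-\mu)$.
\end{description}
\end{lemma}

\begin{proof}
(a) As $\nu\to\mu$, the functions $t\mapsto\int_s^t f(y(\sigma),\nu_\sigma-\mu_\sigma,\sigma)\,d\sigma$ tend to $0$ pointwise. They are equi-Lipschitz, so their supremum norm $e(\nu)$ tends to $0$. Let $L$ bound $f_x$ within distance $1$ of $y$. As long as $|z-y|\le1$, Gronwall's inequality gives
\[
|z-y|\le(|\xi-y(s)|+e(\nu))\exp(L(b-a)),
\]
which proves (a).

(b) By (a), $\cO$ is open and $\mu\mapsto x_\mu$ is continuous for the uniform norm. The same Gronwall argument applies to the linear equation for $p_\mu$. The two integrals are therefore continuous.

(c) The derivative $w$ of the trajectory with respect to $\theta$ solves
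\[
\dot w=f_x(x_\mu,\mu_t,t)w+f(x_\mu,\nu_t-\mu_t,t),\qquad w(\tau)=0.
\]
The derivative of the cost is $\int_I[F_x(x_\mu,\mu_t,t)w+F(x_\mu,\nu_t-\mu_t,t)]\,dt$. Subtract from it the integral of
\[
\frac{d}{dt}\langle p_\mu,w\rangle=F_x(x_\mu,\mu_t,t)w+\langle p_\mu,f(x_\mu,\nu_t-\mu_t,t)\rangle,
\]
which is zero because $w(\tau)=p_\mu(T)=0$.
\end{proof}

\begin{definition}
Let $K\subseteq\cR$ be convex. A point $\mu\in K\cap\cO$ is critical in $K$ if $J'(\mu)(\nu-\mu)\ge0$ for all $\nu\in K$.
\end{definition}

By Lemma \ref{ode}(c), a local minimizer of $J$ on $K\cap\cO$ is critical in $K$. The next lemma is the heart of the proof.

\begin{lemma}\label{key}
Assume (A1)--(A2), and let $(x^0,\tau)$ have at most one extremal control. Then every critical point in $\cR$ is an ordinary control and is extremal.
\end{lemma}

\begin{proof}
Let $\mu$ be critical, write $(x,p)=(x_\mu,p_\mu)$, and let $A(t)\subseteq U$ be the set of maximizers of $\sH(x(t),p(t),\cdot,t)$. These sets are nonempty, and $A$ has compact graph. Let $u^-(t)$ and $u^+(t)$ be the lexicographically least and greatest points of $A(t)$. Both are measurable in $t$.\footnote{This is Filippov's selection \cite{Fi}. The $j$th coordinate of $u^-(t)$ is the limit, as $k\to\infty$, of $\min_{a\in A(t)}\{a_j+k\sum_{i<j}|a_i-u^-_i(t)|\}$. This minimum is a lower semicontinuous function of $(t,u^-_1(t),\dots,u^-_{j-1}(t))$, so induction on $j$ applies. The case of $u^+$ is symmetric.} Criticality gives
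\[
0\le J'(\mu)(u^--\mu)=\int_I[\sH(x,p,\mu_t,t)-H(x,p,t)]\,dt.
\]
Since $\sH\le H$, the measure $\mu_t$ is concentrated on $A(t)$ for a.e.\ $t$.

For $a\in A(t)$, the nonnegative function $H(\cdot,\cdot,t)-\sH(\cdot,\cdot,a,t)$ vanishes at $(x(t),p(t))$. Its partial derivatives therefore vanish there, which is the usual envelope identity:
\[
(\sH_p,\sH_x)(x(t),p(t),a,t)=(H_p,H_x)(x(t),p(t),t),\qquad a\in A(t).
\]
The right side does not depend on $a$. Hence $(x,p)$, which solves \eqref{ham} with the control $\mu$, also solves it with $u^-$ and with $u^+$. Both controls are thus extremal, and uniqueness gives $u^-=u^+$ a.e. So $A(t)$ is a single point for a.e.\ $t$, and $\mu=u^-$.
\end{proof}

It remains to see that relaxed trajectories do not escape. This is immediate if $f$ has linear growth. In general we use the backward approximation idea of \cite{ISW}.

\begin{lemma}\label{noescape}
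Under (A1) and (A3), $\cO=\cR$.
\end{lemma}

\begin{proof}
Suppose $\mu\notin\cO$, and let $y$ be its maximal trajectory. There are times $\tau=s_0<s_1<\cdots<T$ with $|y(s_k)|\to\infty$. We construct closed balls $B_k$ with centres $y(s_k)$ and radii in $(0,1]$, choosing $B_0$ freely.

Given $B_k$, density and Lemma \ref{ode}(a) provide an ordinary control $u_k$ on $[s_k,s_{k+1}]$ whose backward flow takes $y(s_{k+1})$ into the interior of $B_k$. This flow maps a small enough ball $B_{k+1}$ continuously into $B_k$.

The images of the $B_k$ in $B_0$ under the composed flows are nested nonempty compact sets, so they share a point $\xi$. Take a control equal to $u_k$ on each $[s_k,s_{k+1})$. Its trajectory from $(\xi,\tau)$ lies in $B_k$ at time $s_k$ for every $k$. It is unbounded, contrary to (A3).
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{main}
Assume (A1)--(A3). If an initial datum has at most one extremal control, then it has exactly one, and that control is optimal. In particular, Hypothesis 3 holds.
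\end{theorem}

\begin{proof}
By Lemmas \ref{ode} and \ref{noescape}, $J$ is continuous on the compact set $\cR$, so it has a minimizer. The minimizer is critical. By Lemma \ref{key} it is an ordinary extremal control. It is optimal because $\cR$ contains every ordinary control.
\end{proof}

By Remark 2.1, this proves \cite[Theorem 4.1]{Wu}.

\section{On Hypothesis 3 with escaping trajectories}

One may also pose {\bf OCP} without (A3), admitting just those controls whose trajectories exist on $[\tau,T]$. We show that Hypothesis 3 still holds under (A1)--(A2).

\subsection{An example}

Let $n=1$, $U=[-1,1]$, $f=ux^2$ and $F=u^2$. Then $H=h(px^2)$, where $h(q)=q^2/4$ for $|q|\le2$ and $h(q)=|q|-1$ otherwise, so $H$ is $C^1$. The condition $p(T)=0$ forces $p\equiv0$. Thus the Hamiltonian system has only constant solutions and is complete, and $u\equiv0$ is the only extremal control. Yet the trajectory of $u\equiv1$ escapes when $x^0>1/(T-\tau)$. So completeness does not imply (A3).

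\subsection{Some Preparations}

The set $\cO$ need no longer be compact, and we work with local minimizers. Choose a dense sequence $(\varphi_k)_{k\ge1}$ in the unit ball of $C(U\times I)$. The norm
\[
\|\lambda\|=\frac1{2(T-\tau)}\sum_{k\ge1}2^{-k}\Big|\int_I\varphi_k(\lambda_t,t)\,dt\Big|
\]
induces the topology of $\cR$, and
\begin{equation}\label{norm}
\|\mu-\nu\|\le\frac{\operatorname{meas}\{t:\mu_t\ne\nu_t\}}{T-\tau}\le1,\qquad\mu,\nu\in\cR.
\end{equation}
Balls are taken in $\cR$, and they are convex.

Bobylev's principle \cite{B} says that a local minimum survives a deformation during which it remains a uniformly isolated critical point. We prove the estimate needed to apply this idea here. It is of mountain pass type, and its first step uses Ekeland's penalization \cite{E}.

\begin{lemma}\label{well}
Assume (A1). Let $K\subseteq\cR$ be closed and convex. Let $v$ be a strict local minimizer of $J$ on $K\cap\cO$ and the only critical point in $K$. Suppose that $r,\delta>0$, that $N=\{\mu\in K:\|\mu-v\|\le3r\}$ lies in $\cO$, and that
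\begin{equation}\label{slope}
\min_{\nu\in K}J'(\mu)(\nu-\mu)<-\delta\qquad\text{for all }\mu\in N\text{ with }\|\mu-v\|\ge r.
\end{equation}
Then $J\ge J(v)$ on the connected component of $v$ in $\{\mu\in N:J(\mu)<J(v)+\delta r\}$.
\end{lemma}

\begin{proof}
We may assume $J(v)=0$. We work inside the compact convex set $N$. For $b>0$, the component $C_b$ of $v$ in $\{J<b\}$ is open and path connected. For small $b$ it cannot cross a small sphere about the strict local minimizer $v$, so $J\ge0$ on $C_b$.

Let $c$ be the supremum of the $b\in(0,\delta r]$ for which $J\ge0$ on $C_b$, and put $C=C_c=\bigcup_{b<c}C_b$. Then $J\ge0$ on $\overline C$, and $J=c$ on $\overline C\setminus C$. We must show that $c=\delta r$.

\emph{Step 1: $C$ lies within distance $2r$ of $v$.} Otherwise, by connectedness, some $\mu\in C$ has $\|\mu-v\|=2r$. Let $\eta$ minimize $J+\delta\|\cdot-\mu\|$ on $\overline C$. Then
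\[
J(\eta)+\delta\|\eta-\mu\|\le J(\mu)<c\le\delta r.
\]
Hence $\eta\in C$ and $r<\|\eta-v\|<3r$, so $C$ is a neighbourhood of $\eta$ in $K$. Comparing $\eta$ with $\eta+\theta(\nu-\eta)$ for small $\theta>0$ gives $J'(\eta)(\nu-\eta)\ge-\delta\|\nu-\eta\|\ge-\delta$ for all $\nu\in K$. This contradicts \eqref{slope}.

\emph{Step 2: $\overline C$ is open in $\{J\le c\}$.} It suffices to consider $w\in\overline C\setminus C$. Since $w\ne v$, there is $\nu\in K$ with $J'(w)(\nu-w)<0$. Move $\nu$ along the segment towards $w$. By Step 1 and the continuity of $J'$, we can arrange that $\nu\in N$ and that $J$ decreases strictly along the segment from $\mu$ to $\nu$ for every $\mu\in N$ near $w$. Some such $\mu$ lie in $C$, so $\nu\in C$. For any such $\mu$ with $J(\mu)\le c$, the segment $(\mu,\nu]$ lies in $\{J<c\}$, hence in $C$. Thus $\mu\in\overline C$.

\emph{Step 3: $c=\delta r$.} By Step 2, $E=\{J\le c\}\setminus\overline C$ is compact. It contains every point where $J<0$. Choose $\varepsilon>0$ so that all points of $E$ are at distance greater than $\varepsilon$ from $\overline C$. Then $J>c$ on the compact set $S$ of points at distance exactly $\varepsilon$ from $\overline C$. If $c<\delta r$, choose $b\in(c,\delta r]$ with $J\ge b$ on $S$. The connected set $C_b$ misses $S$, so it misses $E$. Hence $J\ge0$ on $C_b$, contrary to the definition of $c$.
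\end{proof}

\subsection{Main Results}

\begin{theorem}\label{general}
Assume (A1)--(A2), and let every initial datum have exactly one extremal control. Then each of these controls minimizes $J$ among the controls whose trajectories from the same datum exist on $[\tau,T]$.
\end{theorem}

\begin{proof}
Fix $(x^0,\tau)$ and an ordinary control $v\in\cO$. As in Weierstrass's classical construction, let $v^t\in\cO$ follow $v$ until time $t$ and then follow the extremal control for $(x_v(t),t)$. Thus $v^\tau$ is the extremal control for $(x^0,\tau)$, and $v^T=v$. It suffices to show that $t\mapsto J(v^t)$ is nondecreasing.

For $\mu\in\cR$, let $\pi_t\mu$ equal $v$ before time $t$ and $\mu$ afterwards. This is continuous in $\mu$ and, by \eqref{norm}, uniformly Lipschitz in $t$. The sets
\[
K_t=\pi_t\cR=\{\mu\in\cR:\pi_t\mu=\mu\}
\]
are compact and convex, and they decrease to $K_T=\{v\}$. Lemma \ref{key}, applied to the datum $(x_v(t),t)$, shows that no point other than $v^t$ is critical in $K_t$.

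Call $t$ \emph{good} if $v^t$ is a local minimizer of $J$ on $K_t\cap\cO$. It is then a strict one, because nearby points of equal cost would be local minimizers too, hence critical. The time $T$ is good.

\emph{Step 1: near a good time $s$, all times are good and $J(v^t)$ is nondecreasing.} Take a closed ball $B\subseteq\cO$ about $v^s$ such that $v^s$ is the only minimizer of $J$ on $B\cap K_s$. For $t$ near $s$, the set $B\cap K_t$ contains $\pi_tv^s$. Let $m^t$ minimize $J$ on this set. As $t\to s$, every limit point of $m^t$ lies in $B\cap K_s$ and has cost at most $\lim J(\pi_tv^s)=J(v^s)$. Hence $m^t\to v^s$. For $t$ near $s$, the point $m^t$ is therefore interior to $B$, so it is a local minimizer and equals $v^t$. Thus $t$ is good, and $J(v^t)=\min_{B\cap K_t}J$ is nondecreasing in $t$.

\emph{Step 2: every time is good.} Suppose $t_1$ is not. Replacing $v$ by $v^{t_1}$ changes neither $K_{t_1}$ nor $v^{t_1}$, and a final segment of an extremal control is extremal. So we may assume $v^t=v$ for all $t\ge t_1$. By Step 1 there is a last time $s\in[t_1,T)$ that is not good.

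Choose $r>0$ so that the closed ball of radius $3r$ about $v$ lies in $\cO$. The function $(t,\mu)\mapsto\min_{\nu\in\cR}J'(\mu)(\pi_t\nu-\mu)$ is continuous and negative on the compact set
\[
\{(t,\mu):\ s\le t\le T,\ \mu\in K_t,\ r\le\|\mu-v\|\le3r\}.
\]
Hence Lemma \ref{well} applies to all $K_t$ with $t>s$, with one and the same $\delta$. Take an open ball $B'$ about $v$, of radius at most $r$, on which $J<J(v)+\delta r$. Since $B'\cap K_t$ is connected, the lemma gives $J\ge J(v)$ on it for every $t>s$. For $\mu\in B'\cap K_s$ we obtain
\[
J(\mu)=\lim_{t\downarrow s}J(\pi_t\mu)\ge J(v).
\]
So $s$ is good, a contradiction.

By the two steps, $J(v^t)$ is nondecreasing near every point of $I$, hence on $I$. Therefore $J(v^\tau)\le J(v)$.
\end{proof}

\section{The conclusions}

Under (A1)--(A2), Hypothesis 3 holds without completeness of the Hamiltonian system and without the uniform moduli in Wu's conditions (H5)--(H6). When all trajectories reach the final time, one minimization proves it, and uniqueness is needed only at the datum under consideration. When trajectories may escape, the proof uses existence and uniqueness of extremals at the other data as well. Like \cite{Wu}, this paper makes no claim about nondifferentiable Hamiltonians.

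\end{document}
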